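# DIMENSION-FREE GAIN BOUNDS FOR PARTIAL QUADRATIC EIGENVALUE ASSIGNMENT IN A REGULAR FREQUENCY BAND

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when eigenvalues of a large vibrating structure with $p$ actuators can be reassigned by a feedback whose norm is independent of the model size. The moved eigenvalues are assumed to lie in the interior of a regular frequency band: its modes are well conditioned, lie on a smooth arc with comparable gaps, and satisfy a local controllability condition. We prove that the least gain stays bounded if and only if an explicit $\ell^{2/p}$ quantity, formed from the open-loop and desired eigenvalues, stays bounded. When a fixed number of pairs is moved to bounded targets at a fixed distance from the arc, we obtain the exact order of growth of the least gain. For one pair of a proportionally damped chain of $n$ masses with separated actuators, this order is $\sqrt n$ for $p=1$, $\sqrt{\log n}$ for $p=2$, and $1$ for $p\ge3$. Every no-spillover controller for the same task has norm at least $c\sqrt n$.

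2020 *Mathematics Subject Classification.* 93B52, 93B55, 93B60, 47A55.

*Key words and phrases.* quadratic eigenvalue assignment, bounded feedback, minimum norm, spillover.

## 1. Introduction

Consider a vibrating structure with $n$ degrees of freedom and $p$ actuators,

$$M\ddot x(t)+D\dot x(t)+Nx(t)=Bu(t),\tag{1}$$

where $M,D,N\in\mathbb R^{n\times n}$, $B\in\mathbb R^{n\times p}$ and $M$ is nonsingular. The feedback $u=K_1\dot x+K_2x$ produces the closed-loop matrix $A+\hat BK$, where

$$A=\begin{bmatrix}0&I\\-M^{-1}N&-M^{-1}D\end{bmatrix},\qquad \hat B=\begin{bmatrix}0\\M^{-1}B\end{bmatrix},\qquad K=[K_2\ K_1].$$

The partial quadratic eigenvalue assignment problem asks for a real $K$ that replaces some eigenvalues of $A$ by desired values and keeps the others. We study its least gain

$$g=\min\{\|K\|_F:\ A+\hat BK\text{ has the desired spectrum}\}.\tag{2}$$

Since the work of Datta, Elhay and Ram [5], it has been customary to impose *no spillover*, which means that the kept eigenvalues also keep their eigenvectors. Minimum norm methods of this kind are given in [2, 4, 11]. For first-order systems, local optimization methods are given in [10, 16], and formulas for multi-input gains in terms of Cauchy-type matrices in [13]. For one input and separated eigenvalues, Sun's theorem [17] and its relatives [7, 18] describe the spectra attainable by bounded feedback in infinite dimensions through an $\ell^2$ condition. We know of no corresponding criterion for several inputs when the spectral gaps tend to zero.

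Anis, Abdelkader and Mostafa [1] minimize the eigenvalue residual subject to $\|K\|_F^2\le u_b$, with no condition on the eigenvectors. Their problem has value zero exactly when $u_b\ge g^2$. On their largest test, with $n=100$ and $p=2$, they report feedback norms $1.67$ and $1.53$, against $6.79$ and $6.82$ for the minimum norm method of [11]. This raises two questions. When does one bound $u_b$ suffice for all model sizes? How much is lost by keeping the eigenvectors?

We answer these questions for assignment inside a regular frequency band with modal spacing of order $h$ (Assumption 1.1). The number of moved eigenvalues is unrestricted, provided that every window of length $O(h)$ retains $p$ independently actuated kept modes. For the explicit quantities $Q_r$ in (4), every $r>0$ and all small $h$, we prove

$$c\,Q_{2/p}^{1/p}\ \le\ 1+g\ \le\ C_r\,Q_{2/p}^{1/p}\,Q_r^{1-1/p},$$

with constants independent of $n$, $h$ and the targets. In particular, $g$ is bounded if and only if $Q_{2/p}$ is bounded.

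Suppose in addition that a fixed number of pairs, forming separated clusters with largest size $k_0$, is moved to bounded targets at a fixed distance from the band's spectral arc. Then the two bounds have the same order, and the gain is bounded exactly when $p>2k_0$. No-spillover feedback needs a gain of at least $ch^{-1/2}$ for every $p$.

The upper bound is the main work. The desired spectrum prescribes the determinant of a $p\times p$ rational matrix. We distribute the size of this determinant over $p$ channels by exchanging kept eigenvalues between them.

The next two subsections give the assumptions and two basic lemmas. Section 2 proves the lower bound. Section 3 constructs the factors of the controller, and Section 4 proves the upper bound. Section 5 treats the actuator threshold and closed-loop conditioning. Section 6 applies the results to mass–spring chains.

**Notations:** $\|\cdot\|$ is the Euclidean or spectral norm and $\|\cdot\|_F$ is the Frobenius norm. The expression $f(s)+\mathrm{c.c.}$ means $f(s)+\overline{f(\bar s)}$. Unless stated otherwise, the positive constants $c,C$, and those implied by $O$ and $\asymp$, depend only on $p$ and the parameters $L,\delta$ below. Throughout, $h$ is smaller than a positive threshold with the same dependence as the constants.

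### 1.1. Preliminaries

Fix $L\ge1$ and $\delta\in(0,1)$. Let $[\omega_-,\omega_+]\subset[1/L,L]$, and let $\gamma$ be a real $C^2$ function on this interval with $|\gamma|,|\gamma'|,|\gamma''|\le L$. Put

$$\zeta(t)=\gamma(t)+\mathrm it,\qquad \mathcal I_m=[\omega_-+m\delta,\ \omega_+-m\delta]\quad(0\le m\le4),\qquad\Gamma=\zeta(\mathcal I_0).$$

Let $\lambda_j$, $j\in J$, be the eigenvalues of $A$ whose frequencies $\omega_j=\operatorname{Im}\lambda_j$ lie in $\mathcal I_0$, and put $J_m=\{j:\omega_j\in\mathcal I_m\}$. For a nonempty set $S\subset J$, the pairs $\lambda_j,\bar\lambda_j$ with $j\in S$ are to be replaced by a self-conjugate list $\hat\lambda_1,\dots,\hat\lambda_{2|S|}$. All other eigenvalues are kept.

**Assumption 1.1.**

(i) *The $\lambda_j$ are simple, $\lambda_j=\zeta(\omega_j)$, and $|\omega_j-\omega_l|\ge h$ for $j\ne l$.*

(ii) *There are right and left eigenvectors with $y_j^Tx_j=1$ such that the matrices $[x_j]_{j\in J}$ and $[y_j]_{j\in J}$ have norm at most $L$. Moreover, $\|\hat B\|\le L$, and $b_j:=h^{-1/2}\hat B^Ty_j$ satisfies $\|b_j\|\le L$.*

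(iii) *The function $\mathcal R_0(s)=(sI-A)^{-1}-\sum_{j\in J}x_jy_j^T/(s-\lambda_j)$ has norm at most $L$ when $\operatorname{Im}s\in\mathcal I_1$.*

(iv) *$S\subset J_4$, and $\|b_j\|\ge1/L$ for $j\in S$.*

(v) *Every subinterval of $\mathcal I_0$ of length $Lh$ contains $p$ frequencies $\omega_j$, $j\notin S$, such that the matrix with rows $b_j^T$ has an inverse of norm at most $L$.*

The factor $h^{-1/2}$ is the natural normalization for point actuators acting on delocalized modes; see Example 6.1.

The ratio of the desired and open-loop characteristic polynomials is

$$q(s)=\frac{\prod_l(s-\hat\lambda_l)}{\prod_{j\in S}\pi_{\lambda_j}(s)},\qquad\text{where }\pi_z(s)=(s-z)(s-\bar z).$$

Define

$$a_j=1+|q(\lambda_j)|\quad(j\notin S),\qquad a_j=1+h^{-1}|\operatorname{Res}_{\lambda_j}q|\quad(j\in S),\tag{3}$$

$$Q_r=\Big(h\sum_{j\in J_3}a_j^r\Big)^{1/r}+\max_{j\in J_2\setminus J_3}a_j\qquad(r>0).\tag{4}$$

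Since $h|J|\le C$, Hölder's inequality gives $1\le Q_r\le C_{r,r'}Q_{r'}$ for $r\le r'$.

Let $\mathcal C_j$ be the circle $|s-\lambda_j|=h/3$. Put $\mathcal D_j=\mathcal C_j\cup\{\lambda_j\}$ for $j\in S$, and $\mathcal D_j=\mathcal C_j$ otherwise.

### 1.2. Required estimates

Put $T_K(s)=I-K(sI-A)^{-1}\hat B$. Since $\det(sI-A-\hat BK)=\det(sI-A)\det T_K(s)$, the gain $K$ assigns the desired spectrum if and only if $\det T_K=q$.

Call a $p\times p$ rational matrix $T$ with real coefficients *admissible* if $T(\infty)=I$ and each of its poles in $\operatorname{Im}s\ge0$ is a simple pole at some $\lambda_j$, $j\in J_2$, with residue of the form $\rho_jb_j^T$, $\rho_j\in\mathbb C^p$. We set $\rho_j=0$ where there is no pole.

**Lemma 1.1.** *If $T$ is admissible, then $T=T_K$ for*

$$K=-2h^{-1/2}\operatorname{Re}\sum_j\rho_jy_j^T,\qquad\text{and}\qquad\|K\|_F^2\le Ch^{-1}\sum_j\|\rho_j\|^2.\tag{5}$$

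*Proof.* We have $y_j^T(sI-A)^{-1}\hat B=h^{1/2}b_j^T/(s-\lambda_j)$, so $T$ and $T_K$ have the same partial fraction expansion. The bound follows from (ii). □

**Lemma 1.2.** *Let $1<t<\infty$. Suppose that $H_{jj}=O(1)$ and that, with $|\theta_j|\le1$,*

$$H_{jl}=\frac{\theta_jh}{\omega_j-\omega_l}+O\Big(h+\frac{h^2}{(\omega_j-\omega_l)^2}\Big)\qquad(j\ne l).$$

*Then $H$ has norm at most $C_t$ on $\ell^t(J)$. This applies to $h/(s_j-\lambda_l)$ for any points $s_j\in\mathcal C_j$, to $h/(\omega_j+\mathrm ih-\omega_l)$, and to $h/(\lambda_j-\lambda_l)$ with zero diagonal.*

*Proof.* The integers $n_j=\lfloor\omega_j/h\rfloor$ are distinct, and

$$h/(\omega_j-\omega_l)=1/(n_j-n_l)+O((n_j-n_l)^{-2}).$$

By the theorem of M. Riesz [15], the matrix $(1/(m-m'))_{m\ne m'}$ is bounded on $\ell^t(\mathbb Z)$. The remaining terms have bounded absolute row and column sums. The three examples have the stated form by Taylor's formula, with $\theta_j=1/\zeta'(\omega_j)$ or $\theta_j=1$. □

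## 2. Lower bound on the gain

Estimating a perturbation determinant by the norm of the perturbation is a standard device; see, e.g., [6]. Here it yields the exponent $2/p$.

**Theorem 2.1.** *Under Assumption 1.1, $Q_{2/p}\le C(1+g)^p$.*

*Proof.* Let $\det T_K=q$. We have

$$T_K(s)=I-K\mathcal R_0(s)\hat B-\sum_{l\in J}\frac{h^{1/2}Kx_lb_l^T}{s-\lambda_l},\qquad\sum_l\|Kx_l\|^2\le L^2\|K\|_F^2.\tag{6}$$

Apply Lemma 1.2 entrywise, with $s_j$ a maximum point of $\|T_K\|$ on $\mathcal C_j$. This gives

$$h\sum_{j\in J_2}\max_{\mathcal C_j}\|T_K\|^2\le C(1+\|K\|_F)^2.$$

Cauchy's formula gives $a_j\le1+\max_{\mathcal C_j}|q|$, and $|q|\le\|T_K\|^p$. Hence the first term of $Q_{2/p}$ is at most $C(1+\|K\|_F)^p$.

For $j\in J_2\setminus J_3$, the function $q$ is holomorphic on the disc $|s-\lambda_j|\le\delta/2$. There $|s-\lambda_l|\ge c\,d(s)$, where $d(s)=|\operatorname{Re}s-\gamma(\operatorname{Im}s)|\le C$. Since $h^{1/2}\sum_l\|Kx_l\|\le C\|K\|_F$, formula (6) yields

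$$|q(s)|^{1/(2p)}\le C(1+\|K\|_F)^{1/2}d(s)^{-1/2}.$$

The left side is subharmonic, and the integral of $d^{-1/2}$ over the disc is bounded. The mean value inequality gives $a_j\le C(1+\|K\|_F)^p$. □

## 3. Construction of the feedback controller

In this section Assumption 1.1 holds and $p\ge2$. We first build a bounded admissible matrix that vanishes at regularly spaced points. A left factor may then have arbitrary simple poles at these points without destroying admissibility.

Let $R\ge10L$ be a constant to be chosen. Put $t_m=\omega_-+2\delta+mRh$ for all $m\ge1$ with $t_m+Rh\in\mathcal I_2$. Choose a *block* $\mathcal B_m\subset J_2\setminus S$ of $p$ indices as in (v), with frequencies in $[t_m,t_m+Lh]$. Let $\tau_m$ be their mean frequency and $z_m=\zeta(\tau_m)$. For even $m$ put

$$\eta_m=z_m+(-1)^{\lfloor m/4\rfloor}(L+1)h,\qquad\Delta_m=\pi_{\eta_m}^p\Big/\prod_{j\in\mathcal B_m}\pi_{\lambda_j}.$$

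Then $\operatorname{dist}(\eta_m,\Gamma)\ge h$. The offsets $\eta_m-z_m$ alternate in sign within each of the families $\mathcal M_0=\{m\equiv0\bmod4\}$ and $\mathcal M_2=\{m\equiv2\bmod4\}$.

**Lemma 3.3.** *For a suitable $R=R(p,L)$ there is an admissible $U$, with poles only at block eigenvalues and their conjugates, such that*

$$U(\eta_m)=0\quad(m\text{ even}),\qquad\det U=\prod_{m\text{ even}}\Delta_m,\qquad\|U^{\pm1}\|\le C\ \text{ on }\mathcal D_j\quad(j\in J_2).$$

*Proof.* Until $R$ is chosen in Step 3, all constants are independent of $R$.

*Step 1: real factors.* For a complex matrix $X=z_mI+O(h)$, the matrix $X-\bar X=2\mathrm i\tau_mI+O(h)$ is invertible. Put

$$X^\sharp=(X-\bar X)^{-1}\bar X(X-\bar X)=\bar z_mI+O(h),\qquad P_X(s)=(sI-X)(sI-X^\sharp).$$

The polynomial $P_X$ has real coefficients. Indeed, $A_1=X+X^\sharp=(X-\bar X)^{-1}(X^2-\bar X^2)$ is real. Moreover, $XX^\sharp=XA_1-X^2$ equals its conjugate, because $(X-\bar X)A_1=X^2-\bar X^2$. Also $\det P_X=\prod\pi_\lambda$, the product being over the eigenvalues of $X$.

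*Step 2: the recursion.* Starting with $U_0=I$ and $Z_0=0$, we choose matrices $X_m,Y_m$ and set

$$F_m=P_{Y_m}P_{X_m}^{-1},\qquad U_m=F_mU_{m-1},\qquad Z_m=Z_{m-1}+Y_m-X_m.$$

Suppose that at every stage up to the current one,

$$\|U_{m-1}(\lambda_j)^{-1}-I\|\le1/(2pL^2)\qquad(j\in\mathcal B_m).\tag{7}$$

The matrix $B_m$ with rows $b_j^TU_{m-1}(\lambda_j)^{-1}$, $j\in\mathcal B_m$, then satisfies $\|B_m^{\pm1}\|\le C$. Put

$$\Lambda_m=\operatorname{diag}(\lambda_j)_{j\in\mathcal B_m},\qquad X_m=B_m^{-1}\Lambda_mB_m=z_mI+O(h).$$

For even $m$, take $Y_m=\eta_mI$.

For odd $m$, write $Z^\circ=Z-p^{-1}(\operatorname{tr}Z)I$. Every complex matrix of trace zero is unitarily similar to one with zero diagonal [8]. Choose a unitary $\Theta$ for which $\Theta^*Z_{m-1}^\circ\Theta$ has zero diagonal. After reversing the basis if necessary, its strictly upper triangular part $Z^+$ carries at least half of its squared Frobenius norm. Take $Y_m=\Theta(\Lambda_m-Z^+)\Theta^*$, which has the same eigenvalues as $X_m$.

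These choices give

$$\|Z_m^\circ\|_F\le\begin{cases}\|Z_{m-1}^\circ\|_F+Ch,&m\text{ even},\\2^{-1/2}\|Z_{m-1}^\circ\|_F+Ch,&m\text{ odd}.\end{cases}$$

Further, $\operatorname{tr}(Y_m-X_m)$ is zero for odd $m$ and equals $p(\eta_m-z_m)+O(h^2)$ for even $m$. Thus $\operatorname{tr}Z_m=O(h)$, and for some $C_1=C_1(p,L)$,

$$\|X_m-z_mI\|,\ \|Y_m-z_mI\|,\ \|Z_m\|\le C_1h.\tag{8}$$

*Step 3: distant factors.* Let $\operatorname{Im}s\ge0$. Consider consecutive indices, already constructed, for which $d_m:=|\operatorname{Im}s-\tau_m|\ge Rh/3$. By Step 1,

$$F_m(s)=(sI-Y_m)(I+O(h))(sI-X_m)^{-1}.\tag{9}$$

For large $R$, this and (8) give

$$F_m(s)=I-\frac{Z_m-Z_{m-1}}{s-z_m}+O\Big(h+\frac{h^2}{d_m^2}\Big).$$

Put $G_m=I-Z_m/(s-z_m)$ and $G_m'=I-Z_{m-1}/(s-z_m)$. Both are $I+O(1/R)$, and

$$G_m^{-1}F_mG_m'=I+O\Big(h+\frac{h^2}{d_m^2}\Big),\qquad(G_{m+1}')^{-1}G_m=I+O\Big(\frac{Rh^2}{d_md_{m+1}}\Big).$$

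There are at most $L/(Rh)$ indices, and the $\tau_m$ are at least $0.9Rh$ apart. All these error terms therefore sum to $O(1/R)$. Consequently, the ordered product of the $F_m(s)$ over these indices is $I+O(1/R)$.

For $s=\lambda_j$, $j\in\mathcal B_m$, this applies to all indices below $m$. Fixing $R=R(p,L)$ large enough proves (7) by induction.

*Step 4: the final product.* The rows of $\operatorname{Res}_{\lambda_j}F_m$ are multiples of the left eigenvector $b_j^TU_{m-1}(\lambda_j)^{-1}$ of $X_m$. So the rows of $\operatorname{Res}_{\lambda_j}U_m$ are multiples of $b_j^T$. Later factors are holomorphic at $\lambda_j$ and act on the left. Hence the last product $U$ is admissible.

For odd $m$ we have $\det F_m=1$. For even $m$ we have $\det F_m=\Delta_m$ and $F_m(\eta_m)=0$, while all other factors are holomorphic at $\eta_m$.

Finally, for $s\in\mathcal D_j$ at most one index has $d_m<Rh/3$. For that index, $(sI-X_m)/h$ and $(sI-Y_m)/h$ have bounded norms and determinants of modulus at least $3^{-p}$. By (9), $\|F_m(s)^{\pm1}\|\le C$. Step 3 bounds the products on either side of this factor and their inverses. □

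The next lemma returns the zeros $\eta_m$ to the original eigenvalues, and distributes these among the channels so as to produce a prescribed modulus. It is related to the approximation of potentials by point masses [12], and its sign rule is that of first-order sigma–delta quantization.

For a real measurable function $\xi$ supported in $\mathcal I_2$ with $|\xi|\le\sigma$, define

$$W_j=\exp\int\xi(t)\psi(t-\omega_j)\,dt,\qquad\psi(t)=\frac t{t^2+h^2}.\tag{10}$$

**Lemma 3.4.** *Let $\mathcal M$ be $\mathcal M_0$ or $\mathcal M_2$. The eigenvalues in the blocks of $\mathcal M$ can be relabelled as $\nu_{i,m}$, $1\le i\le p$, $m\in\mathcal M$, with $|\nu_{i,m}-z_m|\le Ch$, so that the functions $\varphi_i=\prod_{m\in\mathcal M}\pi_{\nu_{i,m}}/\pi_{\eta_m}$ satisfy*

$$|\varphi_1|\asymp W_j^{1-p},\qquad|\varphi_i|\asymp W_j\quad(i\ge2)\qquad\text{on }\mathcal D_j,\ j\in J_2.$$

*The constants may depend on $\sigma$. The matrix $\Phi=\operatorname{diag}(\varphi_i)$ has determinant $\prod_{m\in\mathcal M}\Delta_m^{-1}$.*

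*Proof.* Put $u_{i,m}=\operatorname{Im}\nu_{i,m}-\tau_m$, $\xi_1=(1-p)\xi$, and $\xi_i=\xi$ for $i\ge2$. We first arrange that

$$e_i(x):=\sum_{m\in\mathcal M,\ \tau_m\le x}u_{i,m}-\int_{-\infty}^x\xi_i(t)\,dt=O(h)\qquad(x\in\mathbb R).\tag{11}$$

Initially, label the eigenvalues of block $m$ as $\nu_{1,m},\dots,\nu_{p,m}$ in any order. Let $\ell$ be a large multiple of $p-1$. Divide $\mathcal M$ into consecutive groups of $2\ell$ blocks, leaving a last incomplete group unchanged. In each group, pair the blocks of the first half, in order, with those of the second half. Allot $\ell/(p-1)$ pairs to each $i\ge2$.

Let $m<m'$ be a pair allotted to $i$. Exchanging $\nu_{i,m}$ with $\nu_{1,m'}$ raises the sum of the $u_{i,\cdot}$. Exchanging $\nu_{i,m'}$ with $\nu_{1,m}$ lowers it. In either case the change has modulus between $3\ell Rh$ and $5\ell Rh$. Using all pairs allotted to $i$ in the same direction thus changes $e_i$ at the end of the group by an amount of either chosen sign, with modulus between $3R\ell^2h/(p-1)$ and $5R\ell^2h/(p-1)$.

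Without exchanges, $e_i$ changes over one group by at most $(2L+9\sigma R)\ell h$. Fix $\ell$ so that this is less than $3R\ell^2h/(p-1)$. In each group, choose the direction opposite to the sign of $e_i$ at the end of the preceding group. Then $e_i=O(h)$ at the ends of all groups, and hence everywhere. This proves (11) for $i\ge2$. The sum $\sum_ie_i$ vanishes at the end of each group, so (11) also holds for $i=1$.

Now let $s\in\mathcal D_j$. Each conjugate factor $(s-\bar\nu_{i,m})/(s-\bar\eta_m)$ is $1+O(h)$, so together they contribute $O(1)$ to $\log|\varphi_i(s)|$. For a large constant $C'$, the boundedly many indices with $|\tau_m-\omega_j|\le C'h$ contribute $O(1)$ both to $\log|\varphi_i(s)|$ and to $\sum_mu_{i,m}\psi(\tau_m-\omega_j)$. For the other indices, use $\nu_{i,m}=z_m+\zeta'(\tau_m)u_{i,m}+O(h^2)$ and

$$\frac{\zeta'(\tau_m)}{\eta_m-s}=\psi(\tau_m-\omega_j)+O\Big(1+\frac h{(\tau_m-\omega_j)^2}\Big)$$

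to obtain

$$\log\Big|\frac{s-\nu_{i,m}}{s-\eta_m}\Big|=u_{i,m}\psi(\tau_m-\omega_j)-\operatorname{Re}\frac{\eta_m-z_m}{\eta_m-s}+O\Big(h+\frac{h^2}{(\tau_m-\omega_j)^2}\Big).$$

The errors sum to $O(1)$. So do the middle terms: their numerators alternate, and two consecutive terms add up to $O(h^2/(\tau_m-\omega_j)^2)$. Finally, integration by parts and (11) give

$$\Big|\sum_mu_{i,m}\psi(\tau_m-\omega_j)-\int\xi_i(t)\psi(t-\omega_j)\,dt\Big|\le Ch\int|\psi'|\le C.$$

This proves the estimates. The determinant formula holds because every block eigenvalue is used once. □

It remains to couple every moved mode to the first channel. We use the sign selection from Bang's solution of the plank problem [3], in the manner of Nazarov [14].

**Lemma 3.5.** *There is an admissible $\widetilde U$, with poles only at block eigenvalues and their conjugates, such that*

$$\widetilde U(\eta_m)=0\quad(m\in\mathcal M_0),\qquad\det\widetilde U=\prod_{m\in\mathcal M_0}\Delta_m,\qquad\|\widetilde U^{\pm1}\|\le C\ \text{ on }\mathcal D_j\quad(j\in J_2).$$

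*For $j\in S$, the row $\beta_j^T=b_j^T\widetilde U(\lambda_j)^{-1}$ satisfies $\|\beta_j\|\le C$ and $|\beta_{j1}|\ge c$.*

*Proof.* Let $\Phi^0=\operatorname{diag}(\varphi_i^0)$ be given by Lemma 3.4 for $\mathcal M_2$ and $\xi=0$. Its poles are cancelled by zeros of $U$, so $\Phi^0U$ has all the required properties except possibly the last. For $j\in S$ write

$$b_j^T(\Phi^0U)(\lambda_j)^{-1}=(f_j,w_j^T),\qquad f_j\in\mathbb C,\quad w_j\in\mathbb C^{p-1}.$$

By (ii) and (iv), $c_0\le\max(|f_j|,\|w_j\|)\le C$ for some $c_0>0$.

Arrange the zeros $\nu_{1,m}$ of $\varphi_1^0$ in disjoint pairs $(\nu_l,\nu_l')$ with consecutive indices in $\mathcal M_2$, omitting at most one. Put $\kappa_l(s)=h^2/((s-\nu_l)(s-\nu_l'))$. These zeros are $h$-separated, and each $\lambda_j$, $j\in S$, is within $Ch$ of a pair. Therefore

$$\sum_l|\kappa_l|\le C\ \text{ on }\bigcup_{j\in J_2}\mathcal D_j,\qquad\sum_{j\in S}|\kappa_l(\lambda_j)|\le C,\qquad\sum_l|\kappa_l(\lambda_j)|^2\ge c\quad(j\in S).$$

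Let $v_j=\big(\overline{\kappa_l(\lambda_j)w_j}\big)_l$, and let $\varepsilon>0$ be a small constant. Choose signs $\varepsilon_j=\pm1$ that maximize

$$\varepsilon\Big\|\sum_{j\in S}\varepsilon_jv_j\Big\|^2+2\sum_{j\in S}\varepsilon_j\operatorname{Re}f_j,$$

and set $\alpha=(\alpha_l)_l=\varepsilon\sum_j\varepsilon_jv_j$. Then $\|\alpha_l\|\le C\varepsilon$. Reversing one sign cannot increase the maximized expression, so

$$\varepsilon_j\operatorname{Re}\Big(f_j+\sum_l\kappa_l(\lambda_j)w_j^T\alpha_l\Big)\ge\varepsilon\|v_j\|^2\ge c\varepsilon\|w_j\|^2.$$

Put $u(s)=\sum_l\alpha_l\kappa_l(s)+\mathrm{c.c.}$ On each $\mathcal D_j$ it is $O(\varepsilon)$, and its conjugate part is $O(\varepsilon h)$. Hence $|f_j+w_j^Tu(\lambda_j)|$ is at least $c\varepsilon-C\varepsilon h$ if $\|w_j\|\ge c_0$, and at least $c_0-C\varepsilon$ otherwise. Fix $\varepsilon$ small and define

$$\widetilde U=E\Phi^0U,\qquad E=\begin{bmatrix}1&0\\-u&I_{p-1}\end{bmatrix}.$$

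The poles of $u$ cancel in $u\varphi_1^0$. Thus $E\Phi^0$ has only simple poles, at $\eta_m,\bar\eta_m$ with $m\in\mathcal M_2$, and $\widetilde U$ is admissible. Since $\det E=1$, $\|E^{\pm1}\|\le C$ on each $\mathcal D_j$, and $\beta_{j1}=f_j+w_j^Tu(\lambda_j)$, the lemma follows. □

## 4. Upper bound and the boundedness criterion

**Lemma 4.6.** *Let Assumption 1.1 hold with $p\ge2$, and let $W_j$ be given by (10). If $a_j\le\Lambda W_j^p$ for all $j\in J_2$, where $\Lambda\ge1$, then some real $K$ assigns the desired spectrum and satisfies*

$$\|K\|_F^2\le C_\sigma\Lambda^2h\sum_{j\in J_2}W_j^2.$$

*Proof.* Take $\Phi$ from Lemma 3.4 for $\mathcal M_0$ and $\xi$. For $l\in S$ put $c_l=\varphi_1(\lambda_l)\operatorname{Res}_{\lambda_l}q$, so that $|c_l|\le C\Lambda hW_l$. Let $V$ be the upper triangular matrix with entries

$$V_{11}=q\varphi_1,\qquad V_{ii}=\varphi_i,\qquad V_{1i}(s)=\sum_{l\in S}\frac{\beta_{li}}{\beta_{l1}}\frac{c_l}{s-\lambda_l}+\mathrm{c.c.}\qquad(i\ge2),\tag{12}$$

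all other entries being zero. Then $T=V\widetilde U$ has real coefficients, $T(\infty)=I$, and $\det T=q\det\Phi\det\widetilde U=q$. We examine its possible poles in the upper half-plane.

At $\eta_m$, $m\in\mathcal M_0$, the pole of $V$ is at most simple and is cancelled by the zero of $\widetilde U$.

At $\lambda_j$, $j\in S$, the residue of $V$ has first row $(c_j/\beta_{j1})\beta_j^T$ and no other nonzero row. The residue of $T$ therefore has first row $(c_j/\beta_{j1})b_j^T$ and no other nonzero row. Thus $\|\rho_j\|\le C\Lambda hW_j$.

At a block eigenvalue $\lambda_j$, the residue of $T$ is $V(\lambda_j)\operatorname{Res}_{\lambda_j}\widetilde U$, which has the admissible form. Cauchy's formula on $\mathcal C_j$ and $\|b_j\|\ge1/L$ give $\|\rho_j\|\le Ch\|V(\lambda_j)\|$. The maximum principle applied to the $\varphi_i$ gives

$$|V_{11}(\lambda_j)|\le Ca_jW_j^{1-p}\le C\Lambda W_j,\qquad|V_{ii}(\lambda_j)|\le CW_j\quad(i\ge2).$$

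For the other entries, Lemma 1.2 gives

$$\sum_{j\in J_2\setminus S}|V_{1i}(\lambda_j)|^2\le C\sum_{l\in S}|c_l/h|^2\le C\Lambda^2\sum_{l\in S}W_l^2,$$

since the conjugate terms only add $O(h)$ entries to the matrix concerned.

Hence $T$ is admissible and $\sum\|\rho_j\|^2\le C\Lambda^2h^2\sum W_j^2$. Lemma 1.1 completes the proof. □

The following theorem is the main result.

**Theorem 4.2.** *Let Assumption 1.1 hold and let $r>0$. There are positive constants $h_0,c,C$, depending only on $p,L,\delta,r$, such that for $h\le h_0$ and every self-conjugate list of targets,*

$$c\,Q_{2/p}^{1/p}\le1+g\le C\,Q_{2/p}^{1/p}\,Q_r^{1-1/p}.\tag{13}$$

*In particular, along any sequence of such problems with fixed $p,L,\delta$ and $h\le h_0$, the least gain is bounded if and only if $Q_{2/p}$ is bounded.*

*Proof.* The lower bound is Theorem 2.1. For $p=1$ the function $q$ is itself admissible, and Lemma 1.1 gives the upper bound.

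Let $p\ge2$. By the monotonicity noted after (4), we may assume $r\le1/p$. Put

$$\sigma=\frac1{pr}\ge1,\qquad v_j=\Big(1+\frac{a_j}{Q_r}\Big)^r,\qquad\Psi(z)=1+\sum_{l\in J_2}\frac{hv_l}{\omega_l-z}.$$

By (4), $h\sum_{J_2}v_j\le C$. The function $\Psi$ has one real zero $\omega_l'$ to the right of each pole $\omega_l$, before the next pole if there is one. Hence

$$\Psi(z)=\prod_l\frac{\omega_l'-z}{\omega_l-z},\qquad\sum_l(\omega_l'-\omega_l)=h\sum_lv_l\le C.$$

With $\mathcal E=\bigcup_l[\omega_l,\omega_l']$ and $\Psi_j=\Psi(\omega_j+\mathrm ih)$, we obtain

$$\log|\Psi_j|=\int_{\mathcal E}\psi(t-\omega_j)\,dt,\qquad|\Psi_j|\ge\operatorname{Im}\Psi_j\ge v_j\ge1.$$

Let $\chi:\mathbb R\to[0,1]$ be $\delta^{-1}$-Lipschitz, equal to $1$ on $\mathcal I_3$ and to $0$ outside $\mathcal I_2$. Choose $\xi=\sigma\chi\mathbf 1_{\mathcal E}$. Since $|\chi(t)-\chi(\omega_j)|\,|\psi(t-\omega_j)|\le1/\delta$ and $\mathcal E$ has bounded length,

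$$W_j\asymp|\Psi_j|^{\sigma\chi(\omega_j)}.$$

For $j\in J_3$ this gives $W_j^p\ge cv_j^{1/r}\ge ca_j/Q_r$. For $j\in J_2\setminus J_3$ we have $W_j\ge c$ and $a_j\le Q_r$. Thus Lemma 4.6 applies with $\Lambda=CQ_r$. By Lemma 1.2 with $t=2\sigma$,

$$h\sum_{J_2}W_j^2\le Ch\sum_{J_2}|\Psi_j|^{2\sigma}\le Ch\sum_{J_2}\Big(1+\frac{a_j}{Q_r}\Big)^{2/p}\le C\Big(\frac{Q_{2/p}}{Q_r}\Big)^{2/p}.$$

This proves (13). As $r\le 2/p$, it also gives $cQ_{2/p}^{1/p}\le1+g\le CQ_{2/p}$, which implies the last assertion. □

## 5. The actuator threshold and the cost of no spillover

In this section the constants may also depend on $k=|S|$.

**Assumption 5.1.** *Every target satisfies $|\hat\lambda_l|\le L$ and $\operatorname{dist}(\hat\lambda_l,\Gamma)\ge1/L$.*

We say that $S$ has *cluster size* $k_0$ if it is partitioned into sets, the largest having $k_0$ elements, such that frequencies in the same set differ by at most $Lh$ and frequencies in different sets differ by at least $1/L$.

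By (v), $\hat B$ has full column rank. No spillover therefore means that $K$ vanishes on the invariant subspace of the kept eigenvalues. Let $g_{\rm ns}$ be the minimum (2) under this additional constraint.

**Theorem 5.3.** *Under Assumptions 1.1 and 5.1,*

$$(1+g)^2\asymp\int_{\mathcal I_0}\prod_{l\in S}(h+|t-\omega_l|)^{-2/p}\,dt,\qquad g_{\rm ns}\ge ch^{-1/2}.\tag{14}$$

*If $S$ has cluster size $k_0$, then*

$$1+g\asymp\begin{cases}h^{1/2-k_0/p},&p<2k_0,\\\sqrt{\log(1/h)},&p=2k_0,\\1,&p>2k_0.\end{cases}\tag{15}$$

*Proof.* For $j\in J_2$ and $s\in\mathcal C_j$, Assumption 5.1 gives

$$a_j\asymp|q(s)|\asymp\prod_{l\in S}(h+|\omega_j-\omega_l|)^{-1}.\tag{16}$$

The maximum in (4) is therefore bounded. Also $a_j^{1/(2k)}\le C\sum_{l\in S}(h+|\omega_j-\omega_l|)^{-1/2}$, so $Q_{1/(2k)}\le C$. Theorem 4.2 now gives $(1+g)^2\asymp1+h\sum_{J_3}a_j^{2/p}$. Consecutive frequencies differ by between $h$ and $Lh$, so this is comparable to the integral in (14).

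A cluster with $k'$ elements contributes an amount comparable to $\int_0^1(h+t)^{-2k'/p}dt$. This yields (15).

For a no-spillover gain,

$$T_K(s)=I-\Big(\sum_{l\in S}\frac{h^{1/2}Kx_lb_l^T}{s-\lambda_l}+\mathrm{c.c.}\Big).$$

This matrix is singular at $\hat\lambda_1$. Hence $1\le\|I-T_K(\hat\lambda_1)\|\le Ch^{1/2}\|K\|_F$. □

Our controller alters eigenvectors throughout the band. The next theorem shows that, above the threshold, the kept modes concerned can be left uniformly well conditioned.

**Theorem 5.4.** *Let Assumptions 1.1 and 5.1 hold, and let $S$ have cluster size $k_0<p/2$. Then some real $K$ with $\|K\|_F\le C$ assigns the desired spectrum and has the following properties.*

(a) *It preserves every right eigenvector of $A$ whose eigenvalue is not among the $\lambda_j,\bar\lambda_j$, $j\in J_2$.*

(b) *The spectral projectors $\Pi_j$ of $A+\hat BK$ at $\lambda_j$ satisfy $\|\sum_{j\in J'}\Pi_j\|\le C$ for every $J'\subset J_2\setminus S$.*

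*Proof.* With $\chi$ as in the proof of Theorem 4.2, take $\xi=p^{-1}\chi\sum_{l\in S}\mathbf 1_{[\omega_l,\omega_+]}$. As there, replacing $\chi(t)$ by $\chi(\omega_j)$ in (10) changes $\log W_j$ by $O(1)$. Integrating, and using (16) and $a_j\asymp1$ on $J_2\setminus J_3$, we find $W_j^p\asymp a_j$ on $J_2$. Lemma 4.6 gives a controller with $\|K\|_F\le C$, and (a) follows from (5).

Choose one index from each cluster, let $S'$ be the set of these indices, and let $k_\mu$ be the size of the cluster of $\mu\in S'$. With $n_j=\lfloor\omega_j/h\rfloor$,

$$W_j\asymp\sum_{\mu\in S'}W_j^{(\mu)},\qquad W_j^{(\mu)}=\big(h(1+|n_j-n_\mu|)\big)^{-k_\mu/p}.\tag{17}$$

On $\mathcal C_j$, the diagonal entries of the matrix $V$ in (12) have modulus comparable to $W_j$. Its other entries are bounded by $C\sum_{l\in S}hW_l/(h+|\omega_j-\omega_l|)\le CW_j$. Therefore

$$\|T\|\le CW_j,\qquad\|T^{-1}\|\le C/W_j\quad\text{on }\mathcal C_j,\qquad\|\rho_j\|\le ChW_j.\tag{18}$$

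Let $H_{jl}=h/(s_j-\lambda_l)$ with $s_j\in\mathcal C_j$. We claim that $(W_lH_{jl}/W_j)$ is bounded on $\ell^2(J_2)$. This is a discrete form of the power weight inequality of Hardy and Littlewood [9]. By (17), it suffices to treat each $W^{(\mu)}$ separately. Put $\theta=k_\mu/p<1/2$, $x=1+|n_j-n_\mu|$ and $y=1+|n_l-n_\mu|$. The weighted matrix then differs from $H$ by entries of modulus at most

$$C\,\frac{|(x/y)^\theta-1|}{1+|x-y|}.$$

This is $O(x^{\theta-1}y^{-\theta})$ for $y\le x$ and $O(1/y)$ for $y\ge x$. Since $\theta<1/2$, its sum against $y^{-1/2}$ is $O(x^{-1/2})$, and its sum against $x^{-1/2}$ is $O(y^{-1/2})$. Each value of $x$ or $y$ occurs at most twice. Schur's test and Lemma 1.2 prove the claim.

Write $\mathcal R=(sI-A)^{-1}$. The closed-loop resolvent is $\mathcal R+\mathcal R\hat BT^{-1}K\mathcal R$, so for $j\in J_2\setminus S$,

$$\Pi_j=x_jy_j^T+\frac1{2\pi\mathrm i}\oint_{\mathcal C_j}\mathcal R\hat BT^{-1}K\mathcal R\,ds.$$

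Let $e,f$ be unit vectors. Lemma 1.2, (ii) and (iii) give $h\sum_{J_2}\max_{\mathcal C_j}\|e^T\mathcal R\hat B\|^2\le C$. By (5), on each $\mathcal C_j$,

$$K\mathcal Rf=-h^{-1/2}\sum_l\frac{\rho_l\,y_l^Tf}{s-\lambda_l}+O(1),$$

where the conjugate terms have been bounded by the Cauchy–Schwarz inequality. The claim and (18) yield $h\sum_{J_2}W_j^{-2}\max_{\mathcal C_j}\|K\mathcal Rf\|^2\le C$. By (18) and the Cauchy–Schwarz inequality,

$$\sum_{j\in J_2\setminus S}|e^T(\Pi_j-x_jy_j^T)f|\le C.$$

Since $\|\sum_{j\in J'}x_jy_j^T\|\le L^2$, assertion (b) follows. □

## 6. Examples

**Example 6.1.** Consider the proportionally damped chain

$$M=I_n,\qquad N=\operatorname{tridiag}(-1,2,-1),\qquad D=\alpha I+\beta N,$$

with fixed $\alpha,\beta\ge0$ and $\alpha+4\beta\le1$. Place point actuators at the masses $1=m_1<\dots<m_p$. Assume $m_{i+1}-m_i\ge\varepsilon(n+1)$ for $1\le i\le p$, where $m_{p+1}=n+1$ and $\varepsilon>0$ is fixed. We verify Assumption 1.1 with $h\asymp1/n$ and $L$ independent of $n$.

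Put $\theta_j=j\pi/(n+1)$. The orthonormal eigenvectors of $N$ are $\phi_j=\sqrt{2/(n+1)}\,(\sin m\theta_j)_{m=1}^n$. With

$$\Omega(\theta)=2\sin(\theta/2),\qquad d=\alpha+\beta\Omega^2,\qquad\omega=\sqrt{\Omega^2-d^2/4},$$

the nonreal eigenvalues of $A$ are $-d(\theta_j)/2\pm\mathrm i\omega(\theta_j)$. Fix a band $[\omega_-,\omega_+]\subset(0,\omega(\pi))$ and a small $\delta$. The band corresponds to a compact subinterval of $(0,\pi)$ on which $\omega$ is smooth with positive derivative. This gives (i). The choices

$$x_j=\begin{bmatrix}\phi_j\\\lambda_j\phi_j\end{bmatrix},\qquad y_j=\frac1{2\mathrm i\omega_j}\begin{bmatrix}-\bar\lambda_j\phi_j\\\phi_j\end{bmatrix}$$

give (ii). The matrix $A$ is orthogonally similar to a direct sum of bounded $2\times2$ blocks, and all eigenvalues other than the $\lambda_j$, $j\in J$, are at distance at least $\delta$ from the strip $\operatorname{Im}s\in\mathcal I_1$. This gives (iii).

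Up to a scalar of modulus comparable to one, $b_j$ equals $(\sin m_i\theta_j)_{i=1}^p$. The first entry is bounded away from zero on the band, so (iv) holds for every $S\subset J_4$.

For (v), sum the outer products of these sine vectors over $\ell$ consecutive band modes. The angles $(m_i\pm m_{i'})\pi/(n+1)$ for $i\ne i'$, and $2m_i\pi/(n+1)$ for $i\ge2$, are at distance at least $\varepsilon\pi$ from $2\pi\mathbb Z$. Summing geometric series shows that the off-diagonal entries are $O(1)$, and that the diagonal entries with $i\ge2$ are $\ell/2+O(1)$. The first diagonal entry is at least $c\ell$. Thus the sum is at least $c_2\ell I$ for all large $\ell$.

Fix such an $\ell$. Deleting at most $c_2\ell/(2p)$ modes leaves a sum of at least $(c_2\ell/2)I$. By the Cauchy–Binet formula, some $p$ of the remaining vectors have determinant bounded away from zero. Hence (v) holds whenever $S$ occupies at most the fraction $c_2/(2p)$ of any $\ell$ consecutive band modes.

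Theorem 4.2 therefore covers assignments that move a number of modes proportional to $n$. Taking $\ell$ large also covers every $S\subset J_4$ of fixed size. Under Assumption 5.1, Theorem 5.3 then gives Table 1, while $g_{\rm ns}\ge c\sqrt n$ in every entry.

TABLE 1. Example 6.1: order of $1+g$ as $n\to\infty$.

| | $p=1$ | $p=2$ | $p=3$ | $p=4$ | $p\ge5$ |
|---|---|---|---|---|---|
| $k_0=1$ | $n^{1/2}$ | $(\log n)^{1/2}$ | $1$ | $1$ | $1$ |
| $k_0=2$ | $n^{3/2}$ | $n^{1/2}$ | $n^{1/6}$ | $(\log n)^{1/2}$ | $1$ |

**Example 6.2.** Condition (v) cannot be omitted. Take the same chain with the adjacent actuators $B=[I_p\ 0]^T$, a placement used in [1, Examples 6.3 and 6.4], and move one pair as in Assumption 5.1. Conditions (i)–(iv) still hold, but now $\|b_l-b_j\|\le C|\omega_l-\omega_j|$. For an optimal $K$, formula (6) gives on $\mathcal C_j$

$$T_K(s)=O(1+g)-f(s)b_j^T,\qquad f(s)=\sum_l\frac{h^{1/2}Kx_l}{s-\lambda_l}.$$

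The last term has rank at most one, so $|q|\le C(1+g)^{p-1}(1+g+\|f\|)$. Lemma 1.2 then yields $h\sum_{J_2}a_j^2\le C(1+g)^{2p}$. The moved mode has $a_j\ge c/h$, whence

$$1+g\ge c\,n^{1/(2p)}.$$

Thus no fixed number of actuators in this placement achieves a bounded gain, although three separated ones do.

## Conclusion

We have studied the least gain for partial quadratic eigenvalue assignment in a regular frequency band. Under Assumption 1.1, the findings are as follows.

- A gain bound independent of the model size exists exactly when the explicit quantity $Q_{2/p}$ is bounded.
- For a fixed number of pairs moved to bounded targets away from the spectral arc, $1+g$ is determined up to a constant factor. For cluster size $k_0$, the gain is bounded exactly when there are at least $2k_0+1$ actuators.
- Above this threshold, no spillover increases the least gain by a factor of at least $ch^{-1/2}$. A bounded gain can be achieved while the kept modes whose eigenvectors change remain uniformly well conditioned.

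The constants have not been optimized, and the two sides of (13) need not have the same order when $Q_r$ is unbounded. Irregular modal spacing and the reassignment of all modes in a band are not covered.
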